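# A Parallel Approximation Scheme for Hierarchical Cooperative Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

The nodes of a hierarchical network request unit-size objects at known frequencies, and each request travels to the nearest cache holding its object. The hierarchical placement problem asks how to fill the caches so as to minimize the total access cost. Korupolu, Plaxton, and Rajaraman solved it exactly by minimum-cost flow, and gave a 13.93-approximation algorithm that can be distributed efficiently, one level of the hierarchy at a time. We reduce the factor to $1+\varepsilon$, for any $0<\varepsilon\le1$, without exceeding any cache capacity. Let $S$ be the number of nodes plus the number of nonzero frequencies. On a CREW PRAM with unit-cost arithmetic, our deterministic algorithm takes $O(S\varepsilon^{-5}\log^6(S/\varepsilon))$ work and $O(\varepsilon^{-5}\log^5(S/\varepsilon))$ depth. These bounds do not depend on the height of the hierarchy or on the magnitudes of the distances, frequencies, and capacities. The main loop communicates only through prefix sums and broadcasts.

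## 1 Introduction

A group of caches can serve its clients better if its members agree on what each of them will store. A popular object may deserve a copy at every site, while for a rare one a single copy in each region may suffice. The information needed to make these choices is spread over the whole network, so one would like to make them with little total computation and few rounds of communication.

Korupolu, Plaxton, and Rajaraman [13] studied this task in networks made of nested clusters. They gave two algorithms. The first is exact, but solves a large minimum-cost flow problem. The second, the *amortizing algorithm*, makes one bottom-up pass, and spends a logarithmic number of prefix sum operations at each level. Their main theorem bounds its cost by 13.93 times the optimum. Simulations suggest much better behavior in practice [12], but we know of no better guarantee for an algorithm of comparable parallel or distributed efficiency.

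In this paper we show that nearly linear work and polylogarithmic depth suffice to come within any fixed percentage of the optimum, on every hierarchy.

### 1.1 The problem

The nodes are the leaves of a tree, and the distance between two nodes is determined by their lowest common ancestor. Each node has a cache that holds a given number of objects, and requests each object with a given frequency. A request costs the distance to the nearest copy, or a fixed penalty if no copy is cached. We seek a placement of copies that minimizes the frequency-weighted sum of these costs. This is the problem of [13], and Section 2 defines it formally.

Two features make close approximation delicate. The capacities are hard, and removing even one copy from an overfull cache can multiply the cost by an arbitrary factor. Also, a good placement may save almost all of the cost of the empty placement. Approximating the savings therefore says little about the cost that remains.

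### 1.2 Our results

Our main result, Theorem 5.1, is a deterministic $(1+\varepsilon)$-approximation algorithm with $O(S\varepsilon^{-5}\log^6(S/\varepsilon))$ work and $O(\varepsilon^{-5}\log^5(S/\varepsilon))$ depth, counting arithmetic operations at unit cost. Besides improving the ratio of [13], it removes the dependence on the height of the hierarchy, which can be linear in the number of nodes. On shallow hierarchies the amortizing algorithm is still faster, by a factor polynomial in $\log S$ and $1/\varepsilon$. We make no claim about practical running times.

Section 3 reduces placement to a fractional covering problem on a shallow forest. Section 4 presents the *pricing algorithm*, which lets caches overflow temporarily and charges a *debt* for the overflow. Section 5 shows that multiplicative updates quickly bring cost plus debt close to the optimum. The main technical lemma, proved in Section 6, says that all overflow can then be removed at a cost no greater than the debt. Section 7 gives the parallel and distributed implementation. Section 8 shows that a polylogarithmic dependence on $1/\varepsilon$ would solve maximum bipartite matching in nearly linear work and polylogarithmic depth.

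### 1.3 Related work

Through the reduction of [13], every minimum-cost flow algorithm gives an exact placement algorithm. For polynomially bounded integer data, such flows can be computed sequentially in time almost linear in the size of the flow network [6], and a recent preprint announces nearly linear time [22]. Our contribution thus concerns parallel and distributed computation. In parallel, exact flows can be found with randomization in polylogarithmic depth and large polynomial work [16], or in $\tilde O(\sqrt\nu)$ depth and $\tilde O(\mu+\nu^{1.5})$ work on $\nu$ vertices and $\mu$ arcs [3].

Approximate flow algorithms do not appear to apply directly. The parallel algorithm of Haeupler et al. [9] is for undirected graphs. The algorithms of Cohen [7] and Mai et al. [15] handle shallow directed networks but approximate a maximum, which here would be the savings. Parallel solvers for mixed packing and covering programs [20] satisfy the constraints only approximately.

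For general metrics, centralized rounding of linear programs has given ratios of 10 [2], 8 [19], 7.081 [14], and recently $1+2e$ [8].

We use several known ideas. From [13] we take the expression of the cost as a sum over clusters, the separation of distance scales, the use of copies assigned to clusters, and the shape of the flow network. Treating cheap items as already bought is the idea behind the knapsack-cover inequalities of Carr et al. [4], whose linear program Chekuri and Quanrud [5] approximate quickly by multiplicative weights. Charging for infeasibility by an estimate of its repair cost follows Sherman [17] and Zuzic [21]. Our convergence proof is a standard multiplicative-weights argument [1]. We also use heavy paths [18] and bitwise flow rounding [7, 11]. The new ingredients are the debt function, which compares two cost scales at a time, and its repair procedure.

## 2 Preliminaries

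This section defines the problem and records two elementary tools. We work on a CREW PRAM in which an arithmetic operation or comparison on real numbers has unit cost. We freely use prefix sums, sorting, pointer jumping, and Euler tours of trees [10]. We write $x^+$ for $\max(x,0)$.

### 2.1 Hierarchies

A *hierarchy* is a rooted tree whose leaves form a set $\mathcal V$ of $n\ge2$ *nodes* and whose internal vertices have at least two children. We identify each vertex with the set of nodes below it, and call this set a *cluster*. Each cluster $\beta$ has a number $\mathit{diameter}(\beta)$, which is zero for singletons and increases strictly toward the root. The distance between two nodes is the diameter of the smallest cluster containing both.

We are also given $\mathit{penalty}\ge\mathit{diameter}(\mathcal V)$. Let $\mathit{miss}(\beta)$ be the diameter of the parent of $\beta$, and let $\mathit{miss}(\mathcal V)=\mathit{penalty}$. For $\lambda>1$, the instance is *$\lambda$-separated* if $\mathit{miss}(\beta)\ge\lambda\cdot\mathit{diameter}(\beta)$ whenever $\mathit{miss}(\beta)>\mathit{diameter}(\beta)$.

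### 2.2 The hierarchical placement problem

Each node $u$ has an integer capacity $\mathit{size}(u)\ge0$, and a number $\mathit{frequency}(u,\psi)\ge0$ for each object $\psi$. Both functions extend to clusters by summation. A *request* is a node and an object with positive frequency. The input lists the $N\ge1$ requests, and we put $S=n+N$.

A *placement* stores at most $\mathit{size}(u)$ objects at each node $u$. The *latency* of a request $(u,\psi)$ is the distance from $u$ to the nearest node storing $\psi$, or $\mathit{penalty}$ if there is none. The *cost* of the placement is the sum of frequency times latency over all requests. Let $\mathrm{OPT}$ be the minimum cost.

For a cluster $\beta$ and an object $\psi$, define the *weight* of $a=(\beta,\psi)$ by
$$w_a=\mathit{frequency}(\beta,\psi)\cdot(\mathit{miss}(\beta)-\mathit{diameter}(\beta)).$$
We call $a$ a *pair* if $w_a>0$. It lies *at* $\beta$, and *inside* every cluster that contains $\beta$, including $\beta$ itself. A placement *covers* $a$ if some node of $\beta$ stores $\psi$, and *misses* $a$ otherwise. The latency of $(u,\psi)$ is the telescoping sum of $\mathit{miss}(\beta)-\mathit{diameter}(\beta)$ over the clusters $\beta\ni u$ that hold no copy of $\psi$. Hence the cost of a placement is the total weight of the pairs that it misses.

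**Lemma 2.1** *For any $\lambda>1$, in $O(n\log n)$ work and $O(\log n)$ depth we can compute a $\lambda$-separated instance on the same nodes, capacities, and frequencies, in which the cost of every placement is between $1/\lambda$ and $1$ times its original cost.*

**Proof:** Sort the positive diameters and the penalty. Mark the smallest value, and then repeatedly mark the smallest value that is at least $\lambda$ times the last marked one. Round each value down to a marked value, and merge each cluster into its parent if their diameters have become equal. Every latency shrinks by a factor of at most $\lambda$. The successor of each value is found by binary search, and the marks and merges by pointer jumping. ■

The next lemma is a parallel version of Lemma 2.1 of [13].

**Lemma 2.2** *Suppose that $m$ copies of objects are assigned to clusters, and that for every cluster $\beta$ at most $\mathit{size}(\beta)$ copies are assigned to clusters contained in $\beta$. Then each copy can be stored at a node of its cluster, within the capacities, in $O((m+n)\log(m+n))$ work and $O(\log(m+n))$ depth.*

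**Proof:** Imagine visiting the clusters in postorder with a stack. At a singleton $\{u\}$, first push $\mathit{size}(u)$ slots labeled $u$. At every cluster, pop one slot for each copy assigned to it.

The clusters contained in $\beta$ are visited consecutively, ending with $\beta$. By induction, the stack never falls below its initial height during these visits: it does not do so within a child of $\beta$, and by hypothesis enough new slots remain for the copies assigned to $\beta$. These copies therefore receive slots in $\beta$.

Prefix sums give all the stack heights. A copy popped at height $k$ goes to the last preceding singleton whose pushes began at a height below $k$. This singleton is found by binary search in a table of range minima. ■

## 3 A reduction to a shallow covering problem

In Sections 3 through 6, except in Theorem 5.1, we assume that the instance is $\lambda$-separated. We fix $0<\delta\le1/10$ and put $\kappa=\lambda/(\lambda-1)$. This section discards the pairs that hardly matter and describes fractional solutions on the remaining ones.

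### 3.1 The active forest

The children of a pair $(\beta,\psi)$ are the pairs $(\gamma,\psi)$ with $\gamma$ a child of $\beta$. The pairs thus form a forest whose leaves are the requests. The *stake* of $a=(\beta,\psi)$ is $W_a=\mathit{frequency}(\beta,\psi)\cdot\mathit{miss}(\beta)$.

**Lemma 3.1** *The following hold for every pair $a$ and every $t\ge0$.*

1. *$w_a\le W_a\le\kappa w_a$.*
2. *If $c$ is a child of $a$, then $W_c\le W_a-w_a\le W_a/\lambda$.*
3. *A placement that misses $a$ costs at least $W_a$.*
4. *The pairs of stake at most $t$ have total weight at most $Nt$.*

**Proof:** Let $a=(\beta,\psi)$. Then $W_a-w_a=\mathit{frequency}(\beta,\psi)\cdot\mathit{diameter}(\beta)$. This is at least $W_c$ and at most $W_a/\lambda$, which gives parts 1 and 2. If $a$ is missed, every request below $a$ has latency at least $\mathit{miss}(\beta)$, which gives part 3.

For part 4, divide each weight among the requests below the pair, in proportion to their frequencies. The pairs of stake at most $t$ form an initial segment of the upward path from any request. The shares of that request telescope to at most the stake of the last pair in the segment. ■

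Let $\theta$ be the least $t\ge0$ such that some placement covers all pairs of stake greater than $t$. Parts 3 and 4 give
$$\theta\le\mathrm{OPT}\le N\theta.$$
If $\theta=0$, every node can store all the objects it requests, so assume that $\theta>0$. Put $\tau=\delta\theta/N$. A pair is *negligible* if $W_a<\tau$, *active* if $\tau\le W_a\le N\theta$, and *mandatory* if $W_a>N\theta$. The negligible pairs have total weight at most $\delta\theta$, and the active pairs at most $N^2\theta$. An optimal placement covers every mandatory pair.

Let $F$ be the subforest induced by the active pairs together with the mandatory pairs that have no mandatory child. The latter are roots of $F$, and covering them covers all mandatory pairs. After the next lemma, the words child, subtree, and root, when applied to pairs, refer to $F$. An *antichain* is a subset of $F$ in which no pair is a proper ancestor, in $F$, of another. Put
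$$H=2+\lfloor\log_\lambda(N^2/\delta)\rfloor.$$

**Lemma 3.2** *Every downward path in $F$ has at most $H$ pairs, and $|F|\le NH$. Two pairs in an antichain that have the same object lie at disjoint clusters.*

**Proof:** By Lemma 3.1(2), the upward path from a request has at most $H-1$ active pairs. It has at most one mandatory pair of $F$. This proves the first sentence.

Suppose that $a,c\in F$ have the same object, and that the cluster of $c$ is properly contained in that of $a$. A pair between them is not negligible, since it lies above $c$. It is not mandatory, since it lies strictly below $a$. So all these pairs are active, and $a$ is an ancestor of $c$ in $F$. ■

### 3.2 Loads and rounding

A *miss vector* is a vector $z\in[0,1]^F$ that is zero on mandatory pairs. It is a *$p$-bit* vector if its entries are multiples of $2^{-p}$. We think of $z_a$ as the extent to which $a$ is missed, and of $w\cdot z$ as the cost. The number of copies needed for $a$ is its *load*
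$$\ell_a(z)=\max\Big(1-z_a,\ \sum_{c\text{ a child of }a}\ell_c(z)\Big).$$
Loads are nonincreasing in $z$.

For a cluster $\beta$, let $\mathit{Far}(\beta)$ be the set of roots of $F$ inside $\beta$, and let $\mathit{Near}(\beta)$ be the set of non-root pairs of $F$ at $\beta$. Together these are exactly the maximal pairs of $F$ inside $\beta$. Let $\mathit{load}(\beta,z)$ be the sum of their loads. We call $z$ *admissible* if $\mathit{load}(\beta,z)\le\mathit{size}(\beta)$ for all $\beta$.

Fix an optimal placement, and let $z^*$ be the 0-1 vector indicating the pairs of $F$ that it misses. This is a miss vector, and $w\cdot z^*\le\mathrm{OPT}$.

**Lemma 3.3** *If $C$ is an antichain of pairs inside $\beta$, then $\sum_{c\in C}(1-z^*_c)\le\mathit{size}(\beta)$. In particular, $z^*$ is admissible.*

**Proof:** By Lemma 3.2, the covered pairs of $C$ are covered by distinct copies stored in $\beta$. Expanding the definition of load writes $\mathit{load}(\beta,z^*)$ as a sum of this form. ■

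**Lemma 3.4** *An admissible $p$-bit miss vector $z$ can be converted into a placement of cost at most $w\cdot z+\delta\theta$.*

**Proof:** We define a circulation on the pairs of $F$, the clusters, and one further vertex $s$. It has three kinds of arcs.

- Each pair $a$ receives flow $\ell_a(z)$ from its parent, or from $s$ if it is a root.
- Each pair $a$ sends its load minus the total load of its children to its own cluster. This amount lies in $[0,1]$.
- Each cluster $\beta$ sends $\mathit{load}(\beta,z)$ to its parent, or to $s$ if $\beta=\mathcal V$.

The flows of the second kind, summed over the pairs inside $\beta$, telescope to $\mathit{load}(\beta,z)$. Hence flow is conserved. Give a circulation the cost $\sum_a w_a(1-f_a)^+$, where $f_a$ is the flow entering $a$. Initially this is at most $w\cdot z$.

For $k=p,p-1,\dots,1$, suppose that all flows are multiples of $2^{-k}$, and consider the arcs that carry odd multiples. Every vertex meets an even number of them. Matching them up at each vertex decomposes them into closed trails, ignoring directions. Pushing $2^{-k}$ around a trail, in either direction, makes its flows multiples of $2^{-k+1}$. Each flow stays within its unit interval, on which the cost is linear. So one of the two directions does not increase the cost, and we choose it.

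In the end each flow is the floor or the ceiling of its initial value. For each pair $(\beta,\psi)$ that sends a unit to its cluster, assign a copy of $\psi$ to $\beta$. The flow leaving a cluster is still at most its size, so Lemma 2.2 yields a placement. This placement covers every pair with $f_a\ge1$, including every mandatory pair of $F$. The missed active pairs weigh at most $w\cdot z$, and the negligible pairs at most $\delta\theta$. ■

## 4 An approximation algorithm

By Lemma 3.4, it suffices to find a cheap admissible vector. We do this by minimizing $w\cdot z$ plus a charge for overflow. The charge must be large enough to pay for removing the overflow. For fast convergence, its sensitivity to $z_a$ must also be not much greater than $w_a$.

A fixed charge per unit of overflow fails on the second count. A cache may have to give up many cheap objects and one expensive one, and a charge that pays for the latter is far too large for the former. We therefore measure overflow at every scale of cost, disregarding the pairs below that scale.

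A second difficulty is that a root of $F$ adds to the load of all the clusters above it, and there may be very many of these. We therefore use separate scales for near and far pairs, and count only a limited number of clusters for each choice of the two scales.

### 4.1 The debt of a miss vector

Put $J=1+\lfloor\log_2(N^2/\delta)\rfloor$ and $t_j=2^j\tau$, so that $t_J>N\theta$. For $0\le j\le J$, a pair is *waived at level $j$* if it is active and its stake is less than $t_j$.

Given a miss vector $z$, let $\ell^j_a$ be the load of $a$ after the entries of all pairs waived at level $j$ are set to 1. Let $\mathit{near}^j(\beta)$ and $\mathit{far}^j(\beta)$ be the sums of $\ell^j_a$ over $\mathit{Near}(\beta)$ and $\mathit{Far}(\beta)$. These quantities are nonincreasing in $j$. No pair is waived at level 0. Every active pair is waived at level $J$, so the admissibility of $z^*$ gives
$$\mathit{near}^J(\beta)+\mathit{far}^J(\beta)\le\mathit{size}(\beta).\tag{1}$$

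Let $I$ be the set of all $(i,j)$ with $0\le i\le j\le J$ and $i<J$. For $(i,j)\in I$, define
$$\mathit{excess}(\beta,i,j)=\big(\mathit{near}^i(\beta)+\mathit{far}^j(\beta)-\mathit{size}(\beta)\big)^+.$$

Link each non-singleton cluster to one child with the largest number of nodes. The links partition the clusters into paths, which we call *spines*. A child that is not linked to its parent has at most half as many nodes. Hence the clusters containing any given node lie on at most $\sigma=1+\lfloor\log_2n\rfloor$ spines.

For each spine and each $(i,j)\in I$, consider the clusters $\beta$ on the spine with $\mathit{excess}(\beta,i,j)>0$. If $j<J$, choose the $2^{j-i}$ of them with the largest excess, or all of them if there are fewer. If $j=J$, choose all of them. Ties are broken arbitrarily. For each chosen $\beta$, we say that the triple $(\beta,i,j)$ is *selected*. Define
$$\mathit{debt}(z)=\sum_{(\beta,i,j)\text{ selected}}4t_i\cdot\mathit{excess}(\beta,i,j).$$

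### 4.2 The pricing algorithm

We next attribute the debt to individual pairs. A pair $a$ is *$j$-tight* if it is not waived at level $j$ and $\ell^j_a=1-z_a$. Let $\mathit{Cut}_j(a)$ be $\{a\}$ if $a$ is $j$-tight, and the union of $\mathit{Cut}_j(c)$ over the children $c$ of $a$ otherwise. The level-$j$ load of a pair that is not $j$-tight is the sum of those of its children. So, by induction,
$$\ell^j_a=\sum_{c\in\mathit{Cut}_j(a)}(1-z_c).\tag{2}$$

The *witness* of a selected triple $(\beta,i,j)$ is the antichain
$$\bigcup_{a\in\mathit{Near}(\beta)}\mathit{Cut}_i(a)\ \cup\bigcup_{a\in\mathit{Far}(\beta)}\mathit{Cut}_j(a).$$
The *price* $g_c$ of a pair $c$ is the sum of $4t_i$ over the selected triples $(\beta,i,j)$ whose witnesses contain $c$.

The algorithm, given in Figure 1, raises $z_a$ when the price of $a$ exceeds its weight, and lowers it in the opposite case. Its parameters are
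$$\rho=8\kappa(H+\sigma)(J+1),\qquad \eta=\frac\delta\rho,\qquad p=\Big\lceil\log_2\frac{4N^2}{\eta\delta}\Big\rceil,\qquad T=\Big\lceil\frac p{\eta\delta}\Big\rceil.$$

> **Pricing Algorithm**
>
> - **Initialization.** Compute $\theta$. If $\theta=0$, store at each node the objects that it requests, and stop. Otherwise build $F$, and set $z_a=2^{-p}$ on active pairs and $z_a=0$ on mandatory pairs.
> - **Pricing.** Repeat the following steps $T$ times.
>   1. Compute $\mathit{debt}(z)$ and the prices. Record $z$ if $w\cdot z+\mathit{debt}(z)$ is the smallest value seen so far.
>   2. For every active pair $a$, compute $\tilde z_a=z_a+\eta z_a(1-z_a)(g_a/w_a-1)$. Set $z_a$ to $\tilde z_a$, rounded toward $1/2$ to a multiple of $2^{-p}$.
> - **Repair.** Make the last recorded vector admissible, using Lemma 5.4.
> - **Rounding.** Convert the result into a placement, using Lemma 3.4.

*Figure 1: The pricing algorithm for a $\lambda$-separated instance.*

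## 5 Analysis of the pricing algorithm

We first show that the prices are moderate and point toward $z^*$. A potential argument then bounds the cost plus debt of the recorded vector. The main theorem follows by combining this bound with repair and rounding.

### 5.1 Properties of the prices

**Lemma 5.1** *For every miss vector $z$, we have $\sum_{c\text{ active}}g_c(z^*_c-z_c)\ge\mathit{debt}(z)$.*

**Proof:** Let $C$ be the witness of a selected triple $(\beta,i,j)$. The excess of this triple is positive, so Equation (2) gives
$$\sum_{c\in C}(1-z_c)=\mathit{size}(\beta)+\mathit{excess}(\beta,i,j).$$
Subtracting the inequality of Lemma 3.3 yields $\sum_{c\in C}(z^*_c-z_c)\ge\mathit{excess}(\beta,i,j)$. Multiply by $4t_i$ and sum over the selected triples. Mandatory pairs contribute nothing, since both vectors vanish on them. ■

**Lemma 5.2** *For every miss vector and every active pair $c$, we have $0\le g_c\le\rho w_c$.*

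**Proof:** First consider the selected triples $(\beta,i,j)$ whose witnesses contain $c$ through $\mathit{Near}(\beta)$. Here $c$ is not waived at level $i$, so $t_i\le W_c$. The sum of $4t_i$ over such $i$ is at most $8W_c$. The cluster $\beta$ belongs to $c$ or to an ancestor of $c$, which leaves at most $H$ choices, and $j$ has at most $J+1$ values. These triples contribute at most $8H(J+1)W_c$.

Now consider those whose witnesses contain $c$ through $\mathit{Far}(\beta)$. Here $t_j\le W_c$, so $j<J$. For fixed $i$ and $j$, each spine has at most $2^{j-i}$ selected triples, and together they contribute at most $4t_j$. The clusters containing the cluster of $c$ lie on at most $\sigma$ spines. Summing over $j$, $i$, and these spines gives at most $8\sigma JW_c$.

The lemma follows from $W_c\le\kappa w_c$. ■

### 5.2 Convergence

**Lemma 5.3** *The last vector $z$ recorded by the algorithm satisfies $w\cdot z+\mathit{debt}(z)\le(1+8\delta)\,\mathrm{OPT}$.*

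**Proof:** All sums in this proof range over active pairs. Put $u_a=\eta g_a/w_a$ and $v_a=u_a-\eta$. By Lemma 5.2, both $u_a$ and $\eta$ lie in $[0,\delta]$. Hence $|v_a|\le\delta$ and $v_a^2\le\delta(u_a+\eta)$. Since
$$\tilde z_a=z_a\big(1+(1-z_a)v_a\big),\qquad 1-\tilde z_a=(1-z_a)(1-z_av_a),$$
the active entries always stay in $(0,1)$.

Let $\zeta=(1+\delta)/(1-\delta)$, and define the nonnegative potential
$$\Phi(z)=\frac1{1-\delta}\sum_{z^*_a=1}w_a\ln\frac1{z_a}+\frac1{1+\delta}\sum_{z^*_a=0}w_a\ln\frac1{1-z_a}.$$
We use the inequality $-\ln(1+x)\le-x+x^2$, valid for $x\ge-1/2$. If $z^*_a=1$, replacing $z_a$ by $\tilde z_a$ changes $\Phi$ by at most
$$\frac{w_a(1-z_a)}{1-\delta}(-v_a+v_a^2)\le\eta(1-z_a)(-g_a+\zeta w_a).$$
If $z^*_a=0$, the change is at most
$$\frac{w_az_a}{1+\delta}(v_a+v_a^2)\le\eta z_a(g_a-w_a/\zeta).$$
Sum these bounds, and apply Lemma 5.1 and $\zeta\ge1/\zeta$. This gives
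$$\Phi(\tilde z)-\Phi(z)\le\eta\big(-\mathit{debt}(z)+\zeta\,w\cdot z^*-w\cdot z/\zeta\big).$$

Rounding an entry toward $1/2$ increases either logarithm by at most $2^{1-p}$. The active pairs weigh at most $N^2\theta$. So rounding increases $\Phi$ by at most
$$2^{1-p}N^2\theta/(1-\delta)\le\eta\delta\,\mathrm{OPT}.$$
The initial potential is at most
$$\frac{p\ln2}{1-\delta}\,\mathrm{OPT}+2^{1-p}N^2\theta\le p\cdot\mathrm{OPT}\le\eta\delta T\cdot\mathrm{OPT}.$$

Summing over the $T$ iterations, we find that in some iteration
$$w\cdot z/\zeta+\mathit{debt}(z)\le(\zeta+2\delta)\,\mathrm{OPT}.$$
For that vector, $w\cdot z+\mathit{debt}(z)\le\zeta(\zeta+2\delta)\,\mathrm{OPT}$. Finally, $\delta\le1/10$ gives $\zeta\le1+20\delta/9$, and hence $\zeta(\zeta+2\delta)\le1+8\delta$. ■

### 5.3 The main theorem

The remaining ingredient is the main technical lemma, whose proof occupies Section 6.

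**Lemma 5.4** *From any $p$-bit miss vector $z$ we can compute an admissible $p$-bit miss vector $z'$ with $w\cdot z'\le w\cdot z+\mathit{debt}(z)$.*

**Theorem 5.1** *For every instance of the hierarchical placement problem and every $0<\varepsilon\le1$, a placement of cost at most $(1+\varepsilon)\,\mathrm{OPT}$ can be computed deterministically in $O(S\varepsilon^{-5}\log^6(S/\varepsilon))$ work and $O(\varepsilon^{-5}\log^5(S/\varepsilon))$ depth on a CREW PRAM with unit-cost arithmetic.*

**Proof:** Take $\delta=\varepsilon/11$ and $\lambda=1+\delta$. Apply Lemma 2.1, and run the pricing algorithm on the resulting instance. By Lemmas 5.3, 5.4, and 3.4, the placement is within a factor $1+9\delta$ of optimal for that instance. For the original instance the factor is at most $(1+\delta)(1+9\delta)\le1+\varepsilon$. Section 7 establishes the work and depth bounds. ■

## 6 Proof of the main technical lemma

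Fix a $p$-bit miss vector $z$. All quantities $\ell^j_a$ in this section refer to $z$.

Section 6.1 shows how to lower the load of one pair to a given target. Section 6.2 divides the capacity of each cluster between its near and far pairs. Sections 6.3 and 6.4 lower these two groups, and Section 6.5 combines the results. Every target is obtained from loads and capacities by sums, differences, minima, and maxima. It is therefore a multiple of $2^{-p}$.

### 6.1 Lowering a load

**Lemma 6.1** *(Split) Let $B\subseteq F$ and $y\ge\sum_{c\in B}\ell^J_c$. We can compute targets $y_c\ge\ell^J_c$, for $c\in B$, whose sum is at most $y$ and which satisfy, for every level $j$,*
$$\sum_{c\in B}(\ell^j_c-y_c)^+=\Big(\sum_{c\in B}\ell^j_c-y\Big)^+.$$

**Proof:** Let $k$ be the least level with $\sum_c\ell^k_c\le y$. If $k=0$, take $y_c=\ell^0_c$. Otherwise use a prefix sum to choose $y_c\in[\ell^k_c,\ell^{k-1}_c]$ with total exactly $y$. For $j\ge k$, both sides of the equation vanish. For $j<k$, every difference $\ell^j_c-y_c$ is nonnegative, so both sides equal $\sum_c\ell^j_c-y$. ■

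**Lemma 6.2** *(Lower) Let $a\in F$ and $y_a\ge\ell^J_a$. We can compute a miss vector $\hat z\ge z$, differing from $z$ only in the subtree of $a$, such that $\ell_a(\hat z)\le y_a$ and*
$$w\cdot(\hat z-z)\le\sum_{j<J}2t_j(\ell^j_a-y_a)^+.$$

**Proof:** Proceed downward from $a$. At a pair $c$ with target $y_c\ge\ell^J_c$, set $\hat z_c=\max(z_c,1-y_c)$, and split $y_c$ among the children of $c$ by Lemma 6.1. The split is possible because $\ell^J_c$ is at least the total level-$J$ load of the children. A mandatory pair has $y_c\ge1$, so its entry stays zero. Induction from the leaves gives $\ell_c(\hat z)\le y_c$ throughout the subtree.

Put $e^j_c=(\ell^j_c-y_c)^+$. By Lemma 6.1, the sum of $e^j$ over the children of $c$ is at most $e^j_c$. This has two consequences. First, the sum of $e^j$ over any antichain in the subtree of $a$ is at most $e^j_a$. Second, for every $c$ in that subtree,
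$$\sum_{d\text{ in the subtree of }c}w_de^j_d\le W_ce^j_c.\tag{3}$$
Indeed, by induction and Lemma 3.1(2), the subtrees of the children of $c$ contribute at most $(W_c-w_c)e^j_c$.

Say that an active pair $c$ has *class* $j$ if $t_j\le W_c<2t_j$. Every active pair has a class $j<J$, and it is not waived at that level. Thus $\ell^j_c\ge1-z_c$, and
$$\hat z_c-z_c=(1-z_c-y_c)^+\le e^j_c.$$
Apply (3) to the maximal pairs of class $j$ in the subtree of $a$. They form an antichain and have stakes below $2t_j$. Hence the pairs of class $j$ contribute at most $2t_je^j_a$ to $w\cdot(\hat z-z)$. ■

### 6.2 Dividing the capacity

Through Section 6.4, fix a spine $\Pi$. For $(i,j)\in I$ with $j<J$, let $D(i,j)$ be the $2^{j-i}$-th largest value of $\mathit{excess}(\beta,i,j)$ over $\beta\in\Pi$, or zero if $\Pi$ has fewer than $2^{j-i}$ clusters. Put $D(i,J)=0$. Define
$$E(\beta,i,j)=\big(\mathit{excess}(\beta,i,j)-D(i,j)\big)^+.$$
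The selected excesses for $(i,j)$ on $\Pi$ add up to $2^{j-i}D(i,j)+\sum_{\beta\in\Pi}E(\beta,i,j)$. So the part of the debt due to $\Pi$ equals
$$4\sum_{i\le j<J}t_jD(i,j)\ +\ 4\sum_{\beta\in\Pi}\ \sum_{(i,j)\in I}t_iE(\beta,i,j).\tag{4}$$
The first term will pay for the far pairs and the second for the near pairs.

Let $R_j=\max_{i\le j}D(i,j)$ for $j<J$, and let $R_J=0$. For $\beta\in\Pi$, the capacity that we reserve for far pairs is
$$\mathit{budget}(\beta)=\max_{0\le j\le J}\big(\mathit{far}^j(\beta)-R_j\big).$$
The near pairs get $\mathit{room}(\beta)=\mathit{size}(\beta)-\mathit{budget}(\beta)$.

**Lemma 6.3** *For every $\beta\in\Pi$ we have $\mathit{near}^J(\beta)\le\mathit{room}(\beta)$ and, for every $i<J$,*
$$\big(\mathit{near}^i(\beta)-\mathit{room}(\beta)\big)^+\le\sum_{j=i}^JE(\beta,i,j).$$

**Proof:** Let $j$ attain the maximum in the definition of $\mathit{budget}(\beta)$. For every $i\le J$,
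$$\mathit{near}^i(\beta)-\mathit{room}(\beta)=\mathit{near}^i(\beta)+\mathit{far}^j(\beta)-\mathit{size}(\beta)-R_j.$$
We bound the right side in three cases.

- **Case 1: $(i,j)\in I$.** Since $R_j\ge D(i,j)$, it is at most $E(\beta,i,j)$.
- **Case 2: $j<i$.** Since $\mathit{near}^i(\beta)\le\mathit{near}^j(\beta)$, it is at most $\mathit{excess}(\beta,j,j)-D(j,j)$. This is nonpositive, because $D(j,j)$ is the largest such excess on $\Pi$.
- **Case 3: $i=j=J$.** It is nonpositive by (1).

Only the last two cases can occur when $i=J$, so both claims follow. ■

### 6.3 The near pairs

For each $\beta\in\Pi$, split $\mathit{room}(\beta)$ among $\mathit{Near}(\beta)$. Lemma 6.3 shows that Lemma 6.1 applies. Lower each of these pairs to its target by Lemma 6.2. The total increase in cost for $\beta$ is at most
$$\sum_{i<J}2t_i\big(\mathit{near}^i(\beta)-\mathit{room}(\beta)\big)^+\le2\sum_{(i,j)\in I}t_iE(\beta,i,j).$$
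The sum over $\beta\in\Pi$ is at most the second term of (4).

### 6.4 The far pairs

List the roots of $F$ inside the largest cluster of $\Pi$, ordered by the smallest cluster of $\Pi$ that they are inside. For every $\beta\in\Pi$, the set $\mathit{Far}(\beta)$ is then a prefix of the list.

For each $j<J$, choose amounts $r^j_a\in[0,\ell^j_a-\ell^{j+1}_a]$ greedily along the list, taking as much as possible subject to a total of at most $R_j$. A prefix sum computes these amounts. For every $\beta\in\Pi$,
$$\sum_{a\in\mathit{Far}(\beta)}r^j_a=\min\big(R_j,\ \mathit{far}^j(\beta)-\mathit{far}^{j+1}(\beta)\big).\tag{5}$$
Give each listed root the target $y_a=\ell^0_a-\sum_{j<J}r^j_a$, which is at least $\ell^J_a$.

We claim that the targets of $\mathit{Far}(\beta)$ add up to at most $\mathit{budget}(\beta)$. Let $j$ be the least index below $J$ with $\mathit{far}^j(\beta)-\mathit{far}^{j+1}(\beta)>R_j$, or let $j=J$ if there is none. By (5), the levels below $j$ remove exactly $\mathit{far}^0(\beta)-\mathit{far}^j(\beta)$. If $j<J$, then level $j$ removes a further $R_j$. In both cases the targets add up to at most $\mathit{far}^j(\beta)-R_j$, which proves the claim.

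Lower each listed root to its target by Lemma 6.2. Since $\sum_{k<j}r^k_a\le\ell^0_a-\ell^j_a$, we have $(\ell^j_a-y_a)^+\le\sum_{j\le k<J}r^k_a$. The total increase in cost is therefore at most
$$\sum_{j<J}2t_j\sum_{j\le k<J}R_k\le4\sum_{k<J}t_kR_k\le4\sum_{i\le k<J}t_kD(i,k).$$
This is the first term of (4).

### 6.5 Combining the repairs

**Proof of Lemma 5.4:** Carry out Sections 6.3 and 6.4 for all spines, with every application of Lemma 6.2 starting from the same vector $z$. Let $z'$ be the coordinatewise maximum of $z$ and all the resulting vectors.

Loads are nonincreasing, so $z'$ meets every target. In each cluster $\beta$, the near pairs have total load at most $\mathit{room}(\beta)$ and the far pairs at most $\mathit{budget}(\beta)$. Thus $z'$ is admissible.

In each coordinate, $z'-z$ is at most the sum of the separate increases. So $w\cdot(z'-z)$ is at most the sum of (4) over all spines, which is $\mathit{debt}(z)$. ■

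## 7 An efficient parallel and distributed implementation

We now prove the resource bounds of Theorem 5.1. Write $\Lambda=\log_2(S/\varepsilon)$. With $\delta=\varepsilon/11$ and $\lambda=1+\delta$, we have
$$\kappa=O(1/\varepsilon),\quad J,\sigma,p=O(\Lambda),\quad H=O(\Lambda/\varepsilon),\quad\rho=O(\Lambda^2/\varepsilon^2),\quad T=O(\Lambda^3/\varepsilon^4).$$

### 7.1 Initialization

There may be about $Nn$ pairs, so we do not list them all. Number the nodes from left to right, so that every cluster is an interval. Sort the requests for each object in this order, and take prefix sums of their frequencies. Build jump pointers for the cluster tree. Any pair on the upward path from a request, and its stake, can now be found in $O(\log S)$ time.

A placement covering all pairs of stake greater than $t$ exists if and only if every cluster $\beta$ has at most $\mathit{size}(\beta)$ minimal such pairs inside it. The condition is necessary because minimal pairs with the same object lie at disjoint clusters. It is sufficient by Lemma 2.2.

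To test the condition, each request finds by binary search the lowest pair on its path with stake greater than $t$, if there is one. Sort these pairs by object and preorder number, and remove duplicates. A pair is minimal unless the next one has the same object and lies inside its cluster. Prefix sums then give the counts. One test takes $O(S\log^2S)$ work and $O(\log^2S)$ depth.

The value $\theta$ is zero or a stake, and the stakes form $N$ sorted lists, one per request. First test $t=0$. Then maintain, in each list, the range of entries that previous tests have not decided. Test the median of the middle entries of these ranges, weighted by the lengths of the ranges. Each test decides at least a quarter of the remaining entries, so $O(\log S)$ tests find $\theta$.

The same procedure with $t=N\theta$ finds the mandatory pairs of $F$. Each request lists the active pairs on its path, and sorting removes the duplicates and links children to parents. Initialization takes $O(S\Lambda^3+NH\Lambda)$ work and $O(\Lambda^3+H)$ depth.

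### 7.2 The pricing loop

An iteration has four parts.

1. **Loads.** An upward pass through the at most $H$ layers of $F$ computes all $\ell^j_a$. Summing at each cluster gives $\mathit{near}^j$. Prefix sums along an Euler tour of the cluster tree give $\mathit{far}^j$.
2. **Selection.** Each excess is a multiple of $2^{-p}$, and is at most $N$ because an antichain has at most $N$ pairs. For each spine and each $(i,j)$, a binary search on the value finds $D(i,j)$ in $O(\Lambda)$ counting steps. One more prefix sum breaks ties. Summation gives the debt.
3. **Prices.** Each selected triple $(\beta,i,j)$ puts a charge of $4t_i$ on each pair of $\mathit{Near}(\beta)$ at level $i$, and on each pair of $\mathit{Far}(\beta)$ at level $j$. We total the charges at each cluster by level. The far charge of a root is then a sum over the clusters above it, which is another prefix sum along the Euler tour. In a downward pass, a $j$-tight pair keeps its accumulated level-$j$ charge, and any other pair adds it to that of each child. The price of a pair is the total that it keeps.
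4. **Update.** Each active pair updates its own entry. Rounding takes $O(p)$ operations.

An iteration thus takes $O(NH\Lambda+n\Lambda^3)$ work and $O(H\Lambda+\Lambda^2)$ depth. The $T$ iterations take $O(S\varepsilon^{-5}\Lambda^6)$ work and $O(\varepsilon^{-5}\Lambda^5)$ depth.

The loop also fits the distributed organization of [13]. Give each cluster and each pair of $F$ a process, hosted by a node of the corresponding cluster. Define a *stage* to be a set of simultaneous prefix sums or broadcasts on vectors of $O(\Lambda^2)$ numbers, with each process taking part in a constant number of them. The four parts above use $O(H+\Lambda)$ stages, over groups of processes that do not change between iterations. The entire loop therefore takes $O(\varepsilon^{-5}\Lambda^4)$ stages. This count does not model link congestion. Initialization, repair, and rounding run only once, and also use sorting, table lookups, and pointer jumping.

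### 7.3 Repair and rounding

A pair takes part in at most $H$ near applications of Lemma 6.2 and at most $\sigma$ far ones. Each application is a downward pass, with $O(J)$ work per pair. All applications run concurrently. Including the sorting of the lists in Section 6.4, the repair takes $O(NH(H+\sigma)\Lambda+n\Lambda^3)$ work and $O(H\Lambda+\Lambda^2)$ depth.

The circulation of Lemma 3.4 has $O(NH+n)$ arcs. In each of its $p$ phases, prefix sums match up the odd arcs, and pointer jumping identifies, orients, and evaluates the closed trails. Together with Lemma 2.2, this takes $O((NH+n)\Lambda^2)$ work and $O(\Lambda^2)$ depth once the loads are known.

All of these costs lie within the bounds for the pricing loop. This completes the proof of Theorem 5.1.

## 8 The dependence on $\varepsilon$

We have not tried to minimize the exponents in Theorem 5.1. The following observation shows what would follow from a much better dependence on $\varepsilon$, even for a hierarchy with a single non-singleton cluster.

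**Lemma 8.1** *Maximum matching in a bipartite graph with $m\ge1$ edges and no isolated vertices reduces to $(1+\varepsilon)$-approximate hierarchical placement with $S=O(m)$ and $\varepsilon=1/(m+1)$.*

**Proof:** Let the two sides be $X$ and $Y$, with $|X|\le|Y|$. The objects are the vertices in $Y$. Each vertex in $X$ is a node of capacity 1 that requests each of its neighbors with frequency 1. Add one node of capacity $|Y|-|X|$ with no requests. Distinct nodes are at distance 1, and the penalty is $m+1$.

A placement that omits an object costs more than $m$. Any other placement stores each object exactly once. The edges $(x,y)$ with $y$ stored at $x$ then form a matching $M$, and the cost is $m-|M|$. Every matching is contained in one that arises in this way, so an optimal placement gives a maximum matching. Costs are integers and $\mathrm{OPT}\le m$, so a $(1+\varepsilon)$-approximate placement is optimal. ■

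Consequently, replacing the powers of $1/\varepsilon$ in Theorem 5.1 by powers of $\log(1/\varepsilon)$ would give maximum bipartite matching in nearly linear work and polylogarithmic depth. We know of no such matching algorithm.
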